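# Sharp Generalization Bounds of Group Invariant / Equivariant Deep Networks via Fixed-Point Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of invariance is usually explained by the volume of the quotient feature space. This explanation requires samples that can be exponentially large in the input dimension. We determine the worst-case generalization gap of invariant Lipschitz networks for every permutation group, dimension $n\ge3$ and sample size $m$, up to absolute constants. The gap has order $1/k$, where $k$ solves $|G|^{-1}\sum_{g\in G}k^{\mathrm{fix}(g)}=m$. Distances are root-mean-square on each orbit of coordinates, so for transitive groups they are normalized Euclidean. No learning algorithm achieves a smaller worst-case order, and equivariant networks for transitive groups obey the same law. The proof rests on a structure theorem for arbitrary permutation groups. The result sharpens and corrects the main theorem of Sannai, Imaizumi and Kawano (2021).

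## 1 Introduction

Networks for sets, point clouds and graphs are built to ignore certain permutations of their inputs (Zaheer et al., 2017; Maron et al., 2019). To measure what this gains, let $R$ be the expected loss and $R_m$ the empirical loss on $m$ samples. The *generalization gap* of a class $\mathcal F$ is
$$\mathcal G(\mathcal F)=\sup_{f\in\mathcal F}|R(f)-R_m(f)|.$$

For $G\le S_n$, Sannai et al. (2021) proposed to control the gap by the volume of the *quotient feature space* (QFS) $[0,1]^n/G$. They stated a bound with leading term $\sqrt{C/(|G|m^{2/n})}$. Later work obtained the rate $(|G|m)^{-1/n}$, with constants depending on the ambient space. Volume, however, describes a space only at fine resolution. For $G=S_n$, reaching that resolution takes exponentially many samples.

We show that all resolutions are described by the *fixed-point polynomial*
$$F_G(k)=\frac1{|G|}\sum_{g\in G}k^{\mathrm{fix}(g)},$$
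where $\mathrm{fix}(g)$ is the number of coordinates fixed by $g$. Let $k_G(m)\ge1$ be the unique solution of $F_G(k)=m$. There are two main results.

*(i) Size of the QFS at every resolution.* The QFS is covered by at most $F_G(k)$ balls of radius $C/k$, and it contains at least $2F_G(k)$ points that are $c/k$ apart. Here $c,C$ are absolute constants. The volume estimate $k^n/|G|$ is the term of $F_G(k)$ contributed by the identity.

*(ii) The exact order of the gap.*

**Theorem 1 (Informal Theorem 3).** *Let $G\le S_n$ be transitive. For bounded $G$-invariant networks that are 1-Lipschitz in $\|x\|_2/\sqrt n$, the worst-case expected gap lies between $c/k_G(m)$ and $C/k_G(m)$.*

Table 1 gives examples in terms of $\lambda_N(y)=1+N(y^{1/N}-1)$. This function has order $1+\log y$ for $1\le y\le e^N$, and order $Ny^{1/N}$ afterwards. Thus the gap has order $(\log m)^{-1/d}$ for large point clouds and $1/\log\log m$ for large sets of sets. For weighted graphs, invariance changes it by at most a constant factor.

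| Data | Group | Order of the gap, for all $m$ |
|---|---|---|
| Cyclic signals | $C_n$ | $m^{-1/n}$ |
| Loopless weighted graphs | $S_N$, with $n=N(N-1)$ | $m^{-1/n}$ |
| $N$ points in $[0,1]^d$ | $S_N$, with $n=Nd$ | $\lambda_N(m)^{-1/d}$ |
| $b$ sets of $a$ numbers | $S_a\wr S_b$ | $1/\lambda_a(\lambda_b(m))$ |

*Table 1: Matching upper and lower bounds for the norm $\|x\|_2/\sqrt n$, with absolute constants.*

The main technical contribution is a decomposition of any permutation group into nested alternating groups and a controlled remainder. The remainder stays small when the alternating groups are truncated, which makes the constants independent of $n$.

### 1.1 Related Work

Sokolić et al. (2017) and Sannai et al. (2021) relate invariance to coverings of a reduced input space. The closest general results are those of Chen et al. (2023) and Tahmasebi and Jegelka (2024), who prove the rate $(|G|m)^{-1/n}$ for invariant Lipschitz test functions. Sverdlov et al. (2026) give a nonasymptotic covering bound for point clouds. Section 6 compares these results with ours.

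Levin and Chandrasekaran (2026) and Tahmasebi and Weber (2026) obtain size-independent rates for transfer between input sizes. They treat particular families, such as sets and graphs, under sampling or spectral assumptions. The logarithmic rate for very large point clouds is consistent with known entropy estimates for Wasserstein spaces (Kloeckner, 2012). We know of no earlier two-sided Euclidean bound with absolute constants for all transitive groups.

Several ingredients are borrowed. The expansion of $F_G$ in Lemma 1 is due to Boston et al. (1993); see also Harden and Penman (2013). Our commutator argument goes back to Bochert (see Dixon and Mortimer, 1996). Localizing a large alternating quotient is in the spirit of Babai (2016), and our hierarchies resemble the infinite structures of Lachlan (1992). Sorting along a space-filling path is used by Sverdlov et al. (2026). The passage from coverings to empirical averages follows Dudley (1969) and Weed and Bach (2019).

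### 1.2 Notation

Write $\Omega=[n]$ and $I=[0,1]^n$. A permutation is *supported on* $D\subseteq\Omega$ if it fixes every point outside $D$. We write $G[D]$ for the group of elements of $G$ supported on $D$, and $G^D$ for the group induced on $D$ by its setwise stabilizer. We regard $G[D]$ as a normal subgroup of $G^D$. The normalizer of $G$ in $S_n$ is $\Gamma$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Full proofs are in the Supplement.

## 2 Definition and Problem Setting

### 2.1 Invariance / Equivariance and Deep Neural Network

The group $G\le S_n$ acts on $I$ by permuting coordinates. A map $f$ is *invariant* if $f(gx)=f(x)$, and *equivariant* if $f(gx)=gf(x)$, for all $g$ and $x$. A deep neural network (DNN) is a ReLU network of any finite depth and width.

Coordinates in different orbits are features of different types, so we normalize each type separately:
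$$\|x\|_+=\max_{O\in\Omega/G}\Big(\frac1{|O|}\sum_{i\in O}x_i^2\Big)^{1/2},\qquad \|x\|_-=\max_{O\in\Omega/\Gamma}\frac1{|O|}\sum_{i\in O}|x_i|.$$
Always $\|x\|_-\le\|x\|_+$, and our results are sharp for every norm between these two. The norm $\|x\|_{\rm rms}=\|x\|_2/\sqrt n$ satisfies
$$\sqrt\theta\,\|x\|_-\le\|x\|_{\rm rms}\le\|x\|_+,\tag{1}$$
where $\theta n$ is the size of the smallest $\Gamma$-orbit.

Call $G$ *homogeneous* if $\theta=1$. This includes the trivial group, all transitive groups, and transitive groups acting simultaneously on any number of channels.

### 2.2 Formulation of Learning Problem

Let $(X_i,Y_i)_{i\le m}$ be independent samples from a distribution on $I\times\mathbb R$. The loss $\ell$ takes values in $[-1,1]$ and is 1-Lipschitz in its first argument. Put
$$R(f)=\mathbb E\,\ell(f(X),Y),\qquad R_m(f)=\frac1m\sum_{i=1}^m\ell(f(X_i),Y_i).$$
Given a norm and $\Lambda\ge1$, let $\mathcal F^G$ be the class of invariant $\Lambda$-Lipschitz DNNs $f:I\to[-1,1]$.

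## 3 Quotient Feature Spaces

We give the QFS $\Delta_G=I/G$ the two distances $d_\pm(x,x')=\min_{g\in G}\|x-gx'\|_\pm$.

### 3.1 Fixed-Point Measurement of QFS

Let $o_j$ be the number of $G$-orbits on ordered $j$-tuples of distinct coordinates.

**Lemma 1.** *We have $F_G(1+y)=\sum_{j=0}^n o_jy^j/j!$. Moreover, for $y\ge0$ and $k\ge1$:*

- (a) *$F_G(k)\le F_H(k)$ whenever $H\le G$.*
- (b) *$F_G(1+y)\ge y^{|D|}/|G^D|$ for every $D\subseteq\Omega$.*
- (c) *$F_{H\times K}=F_HF_K$ on a disjoint union, and $F_{H\wr K}=F_K\circ F_H$.*
- (d) *$(1+y/a)^a\le F_{S_a}(1+y)\le\min\{e^y,(1+ey/a)^a\}$.*
- (e) *If $n\ge3$ and $1\le k'\le k$, then $F_G(k')\le128(k'/k)^3F_G(k)$.*

Volume underestimates the QFS when many groups of coordinates can be exchanged freely. The next two definitions describe this situation.

**Definition 1 (Stack).** A *stack* consists of $a\ge5$ disjoint nonempty sets $B_1,\dots,B_a\subseteq\Omega$, called *rows*, whose union can be identified with $B_1\times[a]$ so that $B_j=B_1\times\{j\}$ and the following holds. For each $\tau\in A_a$, the permutation $(i,j)\mapsto(i,\tau j)$, extended by the identity, belongs to $G$. We call these permutations *diagonal*.

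**Definition 2 (Hierarchy).** A *hierarchy* is a $\Gamma$-invariant rooted tree of subsets of $\Omega$ whose nodes are alternately rows and *cells*. The root $\Omega$ counts as a row. Each row is partitioned by its children, which are cells. A cell is either a single point or the union of a stack, whose rows are its children.

Weights are defined from the leaves upward:
$$\omega(\text{point})=1,\qquad\omega(B)=\sum_{u\text{ child of }B}\omega(u),\qquad\omega(\text{stack with row }B)=4\omega(B)^2.$$
All rows of a stack have the same weight, by invariance. We require every stack with row $B$ to have at least $10\,\omega(B)$ rows.

**Proposition 1 (Structure of permutation groups).** *Every $G\le S_n$ has a hierarchy such that, for each row $B$, the group induced by $G[B]$ on the children of $B$ has order at most $e^{80\omega(B)}$.*

The weight of a stack does not depend on its number of rows. This bound therefore remains useful after most rows are discarded.

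### 3.2 Covering Numbers of QFS

**Theorem 2 (Size of QFS).** *For every $G\le S_n$ and every real $k\ge1$:*

- (a) *$\Delta_G$ is covered by at most $F_G(k)$ balls of $d_+$-radius $C/k$.*
- (b) *$\Delta_G$ contains at least $2F_G(k)$ points with pairwise $d_-$-distances greater than $c/k$.*

*Proof sketch.* At resolution $1/k$, we keep in each stack at most as many rows as a single row has distinguishable states. This leaves $s$ coordinates. Let $T$ be the product of $t^t$ over the remaining stacks, where $t$ is the number of rows kept. We compare the covering number, the packing number and $F_G$ with $k^s/T$. Each comparison loses a factor $C^s$, which is absorbed by rescaling $k$.

## 4 Generalization Bound for Invariant DNNs

**Theorem 3 (Generalization of Invariant DNN).** *Let $n\ge3$, $G\le S_n$, $m\ge1$ and $\Lambda\ge1$. Define $\mathcal F^G$ using any norm between $\|\cdot\|_-$ and $\|\cdot\|_+$, and put*
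$$r=\min\{1,\Lambda/k_G(m)\}.$$

- (a) *For every distribution and loss, $\mathbb E\,\mathcal G(\mathcal F^G)\le Cr$. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\mathcal G(\mathcal F^G)\le Cr+\sqrt{2\log(1/\varepsilon)/m}.$$
- (b) *For $\ell(v,y)=\min\{1,|v-y|\}$, there is a distribution under which $\mathcal G(\mathcal F^G)\ge cr$ almost surely.*
- (c) *For this loss and any learning algorithm, there is a distribution with $Y=f^*(X)$ for some $f^*\in\mathcal F^G$ on which the algorithm has expected risk at least $cr$.*

By (1), part (a) holds in the norm $\|\cdot\|_{\rm rms}$ for every group. All three parts hold in that norm for homogeneous groups.

**Corollary 1 (Sets and point clouds).** *For $N$ points in $[0,1]^d$ with $Nd\ge3$, the norm $\|\cdot\|_{\rm rms}$ and $\Lambda=1$, the worst-case expected gap has order*
$$\begin{cases}(1+\log m)^{-1/d},&m\le e^N,\\ N^{-1/d}\,m^{-1/(Nd)},&m\ge e^N.\end{cases}$$
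*The other entries of Table 1 hold in the same sense.*

**Remark 1 (When invariance removes the dimension).** Fix $\Lambda$ and a family of groups of arbitrary degrees. By Theorem 3, the worst-case gap tends to zero uniformly over the family if and only if $\sup_G F_G(k)<\infty$ for every $k$.

## 5 Generalization Bound for Equivariant DNNs

Let $\widetilde{\mathcal F}^G$ consist of the equivariant DNNs $f:I\to[-1,1]^n$ satisfying
$$|f_i(x)-f_i(x')|\le\Lambda\max\{|x_i-x_i'|,\|x-x'\|_{\rm rms}\}\qquad(i\in\Omega).$$
Labels now lie in $\mathbb R^n$, and the loss is $n^{-1}\sum_i\ell(f_i(x),y_i)$.

**Theorem 4 (Generalization of Equivariant DNN).** *If $G$ is transitive and $n\ge3$, all three conclusions of Theorem 3 hold for $\widetilde{\mathcal F}^G$, with the same $r$.*

As in Sannai et al. (2021), the proof passes to a point stabilizer. This reduces $k_G(m)$ by at most a factor of two.

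## 6 Discussion and Comparison

### 6.1 Relation with Sannai et al. (2021)

Their main theorem places no restriction on network size. It asserts that, with probability at least $1-2\varepsilon$,
$$\mathcal G\le\sqrt{C/(|G|m^{2/n})}+\sqrt{2\log(1/(2\varepsilon))/m},$$
where $C$ is independent of $n$. This cannot hold as stated, even under the Lipschitz assumption used in its proof.

To see this, take $G=S_n$ and networks that are 1-Lipschitz in $\|\cdot\|_-$. They are also 1-Lipschitz in $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Theorem 3(b) and Lemma 1(d) give a gap of at least $c/(1+\log m)$ for all $n\ge\log m$. Fix $\varepsilon=1/4$ and a large $m$, and let $n\to\infty$. The displayed bound tends to $\sqrt{2\log2/m}$, a contradiction. Their covering estimate is proved only below a radius that depends on $n$.

If $C$ may depend on $n$, their leading term is $O_n(m^{-1/n})$. Theorem 3 implies this rate and supplies the optimal dependence on $n$ and $G$.

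### 6.2 Relation with Later Bounds

Since $k^n/|G|\le F_G(k)\le k^n$, we have
$$m^{1/n}\le k_G(m)\le(|G|m)^{1/n}.\tag{2}$$
The upper estimate is asymptotically exact as $m\to\infty$. On the cube, we thus recover the rate of Chen et al. (2023) and Tahmasebi and Jegelka (2024) with an absolute constant. Before that limit, their formula can be too small by an unbounded factor. For $S_n$ and $2\le m\le e^n$, it has order $1/n$, whereas the gap has order $1/\log m$.

Sverdlov et al. (2026) cover point clouds with $\binom{N+k^d-1}{N}$ balls of radius $1/(2k)$ in the stronger maximum norm. That count diverges with $N$. In our norms, $F_G(k)\le e^{k^d}$ balls of radius $C/k$ suffice for every $N$.

### 6.3 Scope

Our constants are large, and we have not optimized them. The lower bounds concern worst-case distributions and networks of unrestricted size. For a nonhomogeneous group in the norm $\|\cdot\|_{\rm rms}$, our upper and lower bounds can differ by a factor of order $\theta^{-1/2}$, by (1). We leave that case open.

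## 7 Conclusion

The fixed-point polynomial determines the covering numbers of a QFS, up to a constant change of radius. It thereby determines the worst-case generalization gap of invariant Lipschitz networks at every sample size. Volume accounts for its leading term only.

## References

- L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
- N. Boston et al. The proportion of fixed-point-free elements of a transitive permutation group. *Comm. Algebra* 21, 1993.
- Z. Chen, M. Katsoulakis, L. Rey-Bellet, W. Zhu. Sample complexity of probability divergences under group symmetry. *ICML*, 2023.
- J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.
- C. Harden, D. Penman. Fixed point polynomials of permutation groups. *Electron. J. Combin.* 20(2), 2013.
- B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *J. Topol. Anal.* 4, 2012.
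- L. Kovács, C. Praeger. Finite permutation groups with large abelian quotients. *Pacific J. Math.* 136, 1989.
- A. Lachlan. $\aleph_0$-categorical tree-decomposable structures. *J. Symbolic Logic* 57, 1992.
- E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.
- C. Praeger, J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.* 12, 1980.
- A. Sannai, M. Imaizumi, M. Kawano. Improved generalization bounds of group invariant / equivariant deep networks via quotient feature spaces. *UAI*, 2021.
- J. Sokolić, R. Giryes, G. Sapiro, M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.
- Y. Sverdlov, B. Friedman, S. Hordan, N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.
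- B. Tahmasebi, S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. *ICML*, 2024.
- B. Tahmasebi, M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279, 2026.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.
- M. Zaheer et al. Deep sets. *NeurIPS*, 2017.

## A Supplement

Besides textbook facts, we use three published results.

- **[PS]** A primitive group of degree $a$ that does not contain $A_a$ has order less than $4^a$ (Praeger and Saxl, 1980).
- **[KP]** An abelian quotient of a permutation group of degree $b$ has order at most $3^{b/3}$ (Kovács and Praeger, 1989).
- **[M]** There is an absolute constant $K_0$ such that, for every probability measure $\nu$ and $\delta>0$, the nondecreasing functions $\mathbb R\to[0,1]$ have a $\delta$-net in $L^2(\nu)$ of size at most $e^{K_0/\delta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

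### A.1 Proof for Section 3.1

**Proof of Lemma 1.** Expanding $(1+y)^{\mathrm{fix}(g)}$ gives
$$F_G(1+y)=\sum_{D\subseteq\Omega}\frac{y^{|D|}}{|G:G_{(D)}|},$$
where $G_{(D)}$ is the pointwise stabilizer. The denominator is the orbit size of any ordering of $D$. This proves the expansion, and (a) follows. The sets in the orbit of one $D$ contribute $y^{|D|}/|G^D|$, proving (b).

Part (c) follows from independence, after conditioning on the permutation of blocks in the wreath product. For $S_a$ every $o_j$ equals 1, so (d) follows from $\binom aj a^{-j}\le1/j!\le\binom aj(e/a)^j$.

For (e), note that $o_0\le o_1\le o_2\le o_3$. When $y\ge1$, the terms of degree at most two therefore total at most 15 times the cubic term. For $2\le k'\le k$ this gives
$$F_G(k')\le16\Big(\frac{k'-1}{k-1}\Big)^3F_G(k)\le16(k'/k)^3F_G(k).$$
If $k'<2$, first use $F_G(k')\le F_G(\min\{2,k\})$, at the cost of a further factor of at most 8. ∎

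A *rotation* of disjoint nonempty sets $(D_1,D_2,D_3)$ is an element of $G$ of order three that is supported on their union and maps $D_1\to D_2\to D_3\to D_1$.

**Lemma 2.**

- (a) *Suppose $g,h\in G$ are supported on two sets with intersection $E\ne\emptyset$, and both $gE$ and $hE$ are disjoint from $E$. Then $ghg^{-1}h^{-1}$ is a rotation of $(E,gE,hE)$.*
- (b) *Five or more disjoint sets form a stack if every ordered triple of them has a rotation.*
- (c) *If two stacks share a row, and their rows are pairwise equal or disjoint, then all their rows together form a stack.*

*Proof.* (a) Let $\eta$ be the involution exchanging $i$ and $gi$ for $i\in E$. It agrees with $g$ on the set supporting $h$. Hence
$$ghg^{-1}h^{-1}=\eta\,(h\eta h^{-1})=\prod_{i\in E}(i\ \ gi)(hi\ \ gi),$$
which is the stated rotation.

(b) Let $c_3$ rotate $(D_1,D_2,D_3)$. For $j\ge4$, conjugate $c_3$ by a rotation that sends $D_3$ to $D_j$ and involves neither $D_1$ nor $D_2$. This gives a rotation $c_j$ of $(D_1,D_2,D_j)$ that agrees with $c_3$ on $D_1$. Identify $D_2$ with $D_1$ through $c_3$, and $D_j$ with $D_2$ through $c_j$ for $j\ge3$. Then $c_j$ is the diagonal 3-cycle $(1\,2\,j)$, and these cycles generate the alternating group.

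(c) Alternating groups on two overlapping sets of size at least five generate the alternating group on the union, which is 3-transitive. Conjugating one rotation gives rotations of all triples. Now apply (b). ∎

Consider any hierarchy, and fix the identification $u=B\times[a]$ for each of its stacks. If $g\in G$ maps $u$ to $u'=B'\times[a]$, write
$$g(i,j)=(g_ji,\tau j).\tag{3}$$
Each $g_j:B\to B'$ is the restriction of an element of $G$, as one sees by composing with diagonal permutations.

Take the elements of $G$ that are supported on the first three rows of $u$ and stabilize each of them. Let $L_u$ be the group they induce on the first row. By diagonal conjugation, any ordered triple of rows gives the same group.

**Lemma 3.** *In any hierarchy:*

- (a) *In (3), $g_jg_l^{-1}\in L_{u'}$ for all $j,l$.*
- (b) *$[L_u,L_u]\le G[B]$.*
- (c) *Every cell $u$ satisfies $\iota(u)\le e^{\omega(u)}$, where $\iota(v)=|G^v:G[v]|$.*

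*Proof.* (a) For $j\ne l$, let $h$ be a diagonal 3-cycle $(l\ j\ j')$ of $u$, and let $h'$ be the diagonal 3-cycle $(\tau l\ \tau j\ \tau j')$ of $u'$. Then $h'^{-1}ghg^{-1}$ is supported on three rows and stabilizes each. It acts on row $\tau l$ as $g_jg_l^{-1}$.

(b) Realize one element of $L_u$ on rows $1,2,3$ and another on rows $1,4,5$. Their commutator is supported on row 1.

(c) We use induction; points are trivial. If a row $B$ has $b\le\omega(B)$ children $v$, then
$$\iota(B)\le b!\prod_v\iota(v)\le e^{b\log b+\omega(B)}\le e^{\omega(B)^2}.$$

Let $u$ be a stack with row $B$, and take $g\in G^u$ with $\tau$ even. Modulo $G[u]$, we may assume $\tau=1$. For $2\le j\le a-2$, part (a) lets us multiply $g$ by an element supported on rows $j,a-1,a$ so as to make $g_j=g_1$. Since $G[B]^a\le G[u]$, the class of $g$ modulo $G[u]$ is then determined by $g_1,g_{a-1},g_a$ modulo $G[B]$. Thus $\iota(u)\le2\iota(B)^3\le e^{4\omega(B)^2}$. ∎

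**Proof of Proposition 1.** The tree whose cells are all points is a hierarchy, and every hierarchy has fewer than $n$ stacks. Choose one with the largest number of stacks. Fix a row $B$. In this proof, "cell" means a child of $B$.

Put $Q=\prod_uG[u]$, the product over these cells, and consider groups $Q\le H\le G[B]$. Call a cell $u$ *idle* for $H$ if $H$ stabilizes it and induces only $G[u]$ on it. Writing $Hu$ for the orbit of $u$ among the cells, define
$$\rho(H)=\sum_{u\text{ not idle}}\omega(u)\big(2-|Hu|^{-1/2}\big)\le2\omega(B).$$
No cell's contribution increases when $H$ shrinks.

Since $Q$ stabilizes every cell, it suffices to prove $\log|H:Q|\le40\rho(H)$ for all such $H$. Suppose that $H$ is a minimal counterexample. Then
$$\log|H:K|>40\big(\rho(H)-\rho(K)\big)\qquad(Q\le K<H).\tag{4}$$
We will construct a hierarchy with more stacks.

*Step 1: cells stabilized by $H$ are idle.* Suppose $u$ is stabilized but not idle. Let $K$ consist of the elements of $H$ that induce a member of $G[u]$ on $u$. Then $\log|H:K|\le\omega(u)$ by Lemma 3(c), while $\rho(H)-\rho(K)\ge\omega(u)$. This contradicts (4). Since $H\ne Q$, it follows that some orbit of cells is nontrivial.

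*Step 2: nontrivial orbits have large alternating or symmetric quotients.* In each nontrivial orbit $O$, choose a system of $a_O\ge2$ blocks, each of $b_O\ge1$ cells, on which $H$ acts primitively. Let $\omega_O$ be the weight of a cell in $O$. Put two orbits in the same *class* if their actions on blocks have the same kernel.

Fix a class, with kernel $K$. On passing to $K$, each cell in an orbit $O$ of this class loses at least
$$\omega_O\big(b_O^{-1/2}-(a_Ob_O)^{-1/2}\big)\ge\omega_O/(4\sqrt{b_O})$$
from its contribution to $\rho$. Summing over the class, (4) gives
$$\log|H:K|>10\sum_Oa_O\,\omega_O\sqrt{b_O}.\tag{5}$$

By [PS], each of these actions is $A_{a_O}$ or $S_{a_O}$. Since $|H:K|\le a_O^{a_O}$, we also have $a_O>e^{10}$. The actions therefore have one common degree $a$. They are equivalent, because all automorphisms of $A_a$ and $S_a$ come from $S_a$ when $a>6$.

Unite corresponding blocks to get sets $D_1,\dots,D_a$, each a union of cells of total weight $w=\sum_O\omega_Ob_O$. Inequality (5) gives $\sum_O\omega_O\sqrt{b_O}<(\log a)/10$. Hence
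$$w\le(\log a)^2/100\le a/50,\qquad e^{\omega_O}\le a^{1/10}.\tag{6}$$

*Step 3: the class with the largest $a$ gives a stack.* Let $K$ be its kernel. The kernel $K'$ of another class is not contained in $K$, since proper quotients of $H/K'$ have order at most two. So the image of $K'$ in $H/K$ is a nontrivial normal subgroup, and it contains $A_a$.

This property of normal subgroups passes to intersections, because $[K',K'']\le K'\cap K''$ and $A_a$ is perfect. Thus the intersection $J$ of all the other kernels induces at least $A_a$ on $D_1,\dots,D_a$. If there is no other class, take $J=H$.

By Bertrand's postulate, there is a prime $p$ with $a/4<p\le a/2$. Lift any $p$-cycle of the $D_j$ to an element $g\in J$ of $p$-power order. Consider a non-idle cell $u$ outside the $p$ moved sets. It lies in a block stabilized by $g$, which has fewer than $p$ cells by (6). So $g$ stabilizes $u$. Also $\iota(u)\le a^{1/10}<p$, so $g$ induces an element of $G[u]$ on $u$. The same is true on idle cells.

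After multiplication by an element of $Q$, the lift is therefore supported on the $p$ moved sets. Apply Lemma 2(a) to the lifts of two $p$-cycles with exactly one common index. This produces a rotation of any prescribed triple. By Lemma 2(b), $D_1,\dots,D_a$ is a stack.

*Step 4: making the stack compatible with $\Gamma$.* Call a stack *admissible* if its $a$ rows are unions of cells, each row has total weight $w$, and $a\ge10w$. Step 3 provides one. Choose an admissible stack $(D_j)$ with the least $w$ and, subject to that, the greatest $a$. We claim that each image $(D'_j)$ under an element of $\Gamma$ is disjoint from it or has the same rows.

Suppose, after relabeling, that $E=D_1\cap D_1'\ne\emptyset$. The element of $\Gamma$ then stabilizes $B$, so the image is admissible too. A row of either stack meets at most $w$ rows of the other. Since $a\ge10w$, we may label the rows so that:

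- $D_2,D_3$ avoid $D_1'$;
- $D_2',D_3'$ avoid $D_1\cup D_2\cup D_3$;
- $D_4,D_5$ avoid $D_2'$.

Let $E_j$ be the copy of $E$ in $D_j$. Apply Lemma 2(a) to the diagonal 3-cycles $(1\,2\,3)$ of the two stacks. This gives a rotation of $(E_1,E_2,E')$ with $E'\subseteq D_2'$. Apply it again to this rotation and the diagonal 3-cycle $(1\,4\,5)$ of $(D_j)$. We obtain a rotation of $(E_1,E_2,E_4)$.

By diagonal conjugation and Lemma 2(b), $(E_j)$ is an admissible stack. Minimality of $w$ forces $E=D_1=D_1'$. So the rows of the two stacks are pairwise equal or disjoint. Lemma 2(c) and maximality of $a$ now prove the claim.

*Step 5: enlarging the hierarchy.* Insert all $\Gamma$-images of this stack into the tree, placing the old cells below the new rows. Step 4 shows that the result is a $\Gamma$-invariant tree. Each insertion replaces total weight $aw$ by $4w^2\le aw$, so no old weight increases. We have obtained a hierarchy with more stacks, a contradiction. ∎

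### A.2 Proof for Section 3.2

Fix the hierarchy of Proposition 1 and a real $k\ge1$. Put $\beta=\max\{4,24K_0\}$.

**The skeleton.** Define $U(\text{point})=20k$. For a row $B$, let $U(B)$ be the product of $U$ over its children. For a stack $u$ with $a$ rows, one of which is $B$, define
$$q=\lceil a/U(B)\rceil,\qquad t=\lfloor a/q\rfloor,\qquad U(u)=\big(e^{\beta\omega(B)}U(B)/t\big)^t.$$
Always $t\le U(B)$. Call the stack *short* if $a\le U(B)$; then $t=a$. Otherwise call it *long*; then $t\ge\lfloor U(B)/2\rfloor$.

By induction, $U(v)\ge20\omega(v)$ for every node $v$. For rows, this holds because a product of numbers at least two dominates their sum. For stacks, the inductive hypothesis gives
$$t\ge10\,\omega(B),\qquad\text{and}\qquad U(B)\le3t\ \text{ if }u\text{ is long}.\tag{7}$$
Then $U(u)\ge e^{\beta\omega(B)t}\ge80\omega(B)^2$, which completes the induction.

Along a chain of nested stacks, row weights grow by a factor of at least four. Hence, along any such chain,
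$$\sum 1/\omega(B)\le4/3.\tag{8}$$

Starting at the root, keep all children of each kept row and the first $t$ rows of each kept stack. Let $\Sigma$ be the set of kept points, and put
$$s=|\Sigma|,\qquad T=\prod_{\text{kept stacks}}t^t,\qquad W=\sum_{\text{kept rows}}\omega(B).$$
By (7), $W=s+\sum_{\text{kept stacks}}4\omega(B)^2\le s+0.4W$, so $W\le2s$. Expanding the recursion for $U$ gives
$$U(\Omega)\le(C_1k)^s/T,\qquad C_1=20e^{2\beta}.\tag{9}$$

In each kept stack, divide the rows into $t$ *bundles* of at least $q$ rows each, with kept row $j$ in bundle $j$. Define maps $\pi_v:v\to\Sigma\cap v$ recursively on kept nodes. On a point, use the identity. On a row, act cell by cell. On a stack, move every row of bundle $j$ onto row $B_j$ by the fixed identification, and then apply $\pi_{B_j}$.

A *section* $\sigma_v:\Sigma\cap v\to v$ is defined in the same way on points and rows. On a stack, for each $j\le t$, it applies a section of $B_j$ and then moves $B_j$ onto one chosen row of bundle $j$. Write $\pi$ and $\sigma$ for these maps at the root. Then $\pi\sigma=\mathrm{id}_\Sigma$.

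**Lemma 4.** *As $g$ ranges over $G$ and $\sigma$ over all sections, there are at most $e^{164s}T$ distinct maps $\pi g\sigma:\Sigma\to\Sigma$. In particular, $|G^\Sigma|\le e^{164s}T$.*

*Proof.* We encode the map from the root downward. On each kept node $v$ it has the form $\pi_{v'}g_v\sigma_v$, where $v'$ is a kept node and $g_v:v\to v'$ is the restriction of an element of $G$. At the root, record the permutation of its children. There are at most $e^{80\omega(\Omega)}$ possibilities.

Suppose the target $u'$ of a kept stack $u$ has been recorded. Write $g_u$ as in (3). If the section chooses row $l$ in bundle $j$, then kept row $j$ is sent through $g_l$ to the kept row whose bundle contains $\tau l$. This preserves the stated form. Record the $t$ target rows, in at most $t^t$ ways, and the $t$ induced bijections between children.

Let $b$ be the number of children of a row $B$ of $u$. Let $\bar L$ be the group induced by $L_{u'}$ on the children of a row of $u'$. By Lemma 3(a), the $t$ bijections lie in a single coset of $\bar L$. Lemma 3(b), Proposition 1 and [KP] give
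$$|\bar L|\le3^{b/3}e^{80\omega(B)}\le e^{81\omega(B)}.$$
By (7), the bijections therefore have at most $b!\,|\bar L|^t\le e^{82t\omega(B)}$ possibilities.

The records determine the map, so the total is at most $e^{82W}T\le e^{164s}T$. For the last assertion, take $\sigma$ to be the inclusion and let $g$ stabilize $\Sigma$. ∎

**Lemma 5.** *$F_G(k)\le U(\Omega)\le F_G(C_2k)$ for an absolute constant $C_2\ge1$.*

*Proof.* By (9), Lemma 4 and Lemma 1(b),
$$U(\Omega)\le(e^{164}C_1k)^s/|G^\Sigma|\le F_G(1+e^{164}C_1k).$$
This gives the second inequality.

For the first, we show by induction that $F_{G[v]}(k)\le U(v)$, with $G[v]$ acting on $v$. Points are immediate, and rows follow from Lemma 1(a,c). For a stack, $G[u]$ contains $G[B]\wr A_a$. Since $F_{A_a}\le2F_{S_a}$, we get
$$F_{G[u]}(k)\le2F_{S_a}(U(B)).$$
By Lemma 1(d) and (7), this is at most $2(4U(B)/a)^a$ for a short stack and $2e^{3t}$ for a long one. Both are at most $U(u)$, since $\beta\ge4$. ∎

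**Proof of Theorem 2(a).** Define norms recursively. On a point, use the absolute value. On rows and stacks, put
$$|x|_B=\max_{u\text{ child of }B}|x|_u,\qquad|x|_u^2=\frac1a\sum_{j=1}^a|x|_{B_j}^2.$$
All rows of a stack contain equally many points of a given $G$-orbit $O$. By induction, the mean of $x_i^2$ over $O\cap v$ is at most $|x|_v^2$ whenever $O$ meets $v$. Therefore $\|x\|_+\le|x|_\Omega$.

Give $[0,1]^v$ the pseudometric $d_v(x,x')=\min_{g\in G[v]}|x-gx'|_v$. We construct a $\delta_v$-net of size at most $U(v)$, where
$$\delta_{\rm point}=1/k,\qquad\delta_B=\max_{u\text{ child of }B}\delta_u,\qquad\delta_u=\delta_B\big(1+1/\omega(B)\big).$$
For points use a grid, and for rows use the product of the children's nets.

For a stack, take a net of $M\le U(B)$ points for one row, and copy it to the other rows. Since $G[B]^a\le G[u]$, the distance $d_u$ is at most the root mean square of the row distances $d_B$. Rounding every row to the net thus costs at most $\delta_B$.

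*Short stacks.* The number of rounded configurations modulo $A_a$ is at most
$$2\binom{M+a-1}{a}\le2\big(2eU(B)/a\big)^a\le U(u).$$

*Long stacks.* The cube is connected and is covered by the $M$ closed balls. So the graph joining net points at distance at most $2\delta_B$ is connected. Traversing a spanning tree, with repetitions if needed, gives a sequence $z_0,\dots,z_{2M}$ that visits every net point and has steps at most $2\delta_B$.

Label each net point by its first position in this sequence, and sort the rounded rows by label. The sorting permutation can be chosen even, because $a>M$ forces two rows to coincide. The result is $(z_{\phi(1)},\dots,z_{\phi(a)})$ for a nondecreasing $\phi:[a]\to\{0,\dots,2M\}$.

By [M], all such $\phi$ are approximated within $1/(4\omega(B))$ in root mean square by a family of size at most
$$e^{8K_0M\omega(B)}\le e^{24K_0t\omega(B)}\le U(u).$$
Round the approximating functions to $\{0,\dots,2M\}$, which at most doubles the error. Replacing $\phi$ by its rounded approximation moves the configuration by at most $\delta_B/\omega(B)$. This completes the induction.

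By (8), $\delta_\Omega\le e^{4/3}/k\le4/k$. Lemma 5 now gives a cover of $\Delta_G$ by at most $F_G(C_2k)$ balls of $d_+$-radius $4/k$. For $k\ge C_2$, apply this with $k/C_2$ in place of $k$. For smaller $k$, one ball of radius one suffices. ∎

**Proof of Theorem 2(b).** Choose a section at random, making all choices of rows independently and uniformly in their bundles. Then
$$\Pr\big(i\in\sigma(\Sigma)\big)\le p_i:=\prod_{\text{stacks }u\ni i}1/q(u).$$
The numbers $p_i$ are constant on $\Gamma$-orbits.

Compute $\sum_ip_i$ recursively. Passing from a row to its stack multiplies this sum by $a/q\le t+1$, and multiplies the number of kept points by $t$. By (7) and (8), $\sum_ip_i\le e^{2/15}s\le2s$. Consequently,
$$\sum_ip_i|x_i|\le2s\|x\|_-\qquad(x\in\mathbb R^n).$$

Consider the inputs $z\circ\pi\in I$ for $z\in[0,1]^\Sigma$. Suppose $d_-(z'\circ\pi,z\circ\pi)\le\delta$. Then, for some $g\in G$,
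$$\mathbb E_\sigma\sum_{i\in\Sigma}|z'_i-z_{\pi g\sigma(i)}|\le\sum_{j\in\Omega}p_j|z'_{\pi(j)}-z_{\pi g(j)}|\le2s\delta.$$
Some section therefore makes the sum at most $2s\delta$. By Lemma 4, for fixed $z$ all such $z'$ lie in at most $e^{164s}T$ balls of $\ell_1$-radius $2s\delta$ in $\mathbb R^s$. Each ball has volume $(4s\delta)^s/s!\le(4e\delta)^s$.

Take a maximal family of these inputs with pairwise distances greater than $\delta$. The associated balls cover $[0,1]^\Sigma$, so the family has at least $(4e^{165}\delta)^{-s}/T$ members. For $\delta=(8e^{165}C_1k)^{-1}$, this number equals
$$2^s(C_1k)^s/T\ge2U(\Omega)\ge2F_G(k),$$
by (9) and Lemma 5. ∎

### A.3 Proof for Section 4

**Proof of Theorem 3.** Put $k=k_G(m)$.

(a) Let $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, Theorem 2(a) and Lemma 1(e) give a $d_+$-net with radius $\delta_j=C2^j/k$ and size
$$N_j\le F_G(2^{-j}k)\le128\cdot8^{-j}m.$$
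Given $x$, let $x^0$ be a nearest point of net 0, and let $x^{j+1}$ be a point of net $j+1$ nearest to $x^j$. Break ties by a fixed order. Every $f\in\mathcal F^G$ is $\Lambda$-Lipschitz for $d_+$, and
$$f(x)=[f(x)-f(x^0)]+\sum_{j<J}[f(x^j)-f(x^{j+1})]+f(x^J).$$
The $j$th term of the sum depends only on $x^j$ and is bounded by $\Lambda\delta_{j+1}$.

Write $\mathfrak R=\mathbb E\sup_f|m^{-1}\sum_i\xi_if(X_i)|$, where the $\xi_i$ are independent uniform signs. For functions bounded by $M$ and constant on each of $N$ fixed parts, the Cauchy–Schwarz inequality bounds this average by $M\sqrt{N/m}$. For $\mathcal F^G$ we obtain
$$\mathfrak R\le\Lambda\delta_0+\sum_{j<J}\Lambda\delta_{j+1}\sqrt{N_j/m}+\sqrt{N_J/m}\le C\Lambda/k,$$
because $\sum_j2^{-j/2}<\infty$ and $2^{-J}\le2/k$.

Lemma 1(e) with $k'=1$ also gives $m^{-1/2}\le C/k$. Symmetrization and contraction yield
$$\mathbb E\,\mathcal G\le4\mathfrak R+2m^{-1/2}\le C\Lambda/k.$$
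Since $\mathcal G\le2$, the expectation bound follows. Changing one sample changes $\mathcal G$ by at most $2/m$, so McDiarmid's inequality gives the probability bound.

(b) By Theorem 2(b), there is a set $Z\subset I$ of $2m$ points with pairwise $d_-$-distances greater than $c/k$. Put $h=\min\{1,c\Lambda/k\}$, so that $h\asymp r$. For $A\subseteq Z$, define
$$f_A(x)=\min\Big\{h,\ \Lambda\min_{z\in A,\,g\in G}\|x-gz\|_-\Big\},\qquad f_\emptyset=h.$$
This function is invariant and $\Lambda$-Lipschitz. It is built from affine functions by finitely many sums, maxima and minima, so it is a DNN. It equals 0 on $A$ and $h$ on $Z\setminus A$.

Let $X$ be uniform on $Z$ and let $Y=0$. If $A$ is the set of sampled points, then $R_m(f_A)=0$ and $R(f_A)\ge h/2$.

(c) Keep $X$ uniform on $Z$. Choose $A\subseteq Z$ uniformly at random, and set $Y=f_A(X)$. Given the sample, the label of each unseen point is uniform on $\{0,h\}$. Every prediction $v$ satisfies $\ell(v,0)+\ell(v,h)\ge h$, and at least half of $Z$ is unseen. The expected risk, averaged over $A$, is therefore at least $h/4$. Some $A$ attains this bound. ∎

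**Proof of Corollary 1.** All groups in Table 1 are homogeneous. The first two have $|G|\le e^n$, so (2) gives $k_G(m)\asymp m^{1/n}$.

Lemma 1(d) gives $\lambda_N(y)/e\le F_{S_N}^{-1}(y)\le\lambda_N(y)$ for $y\ge1$. For point clouds, $F_G(k)=F_{S_N}(k^d)$, so $k_G(m)\asymp\lambda_N(m)^{1/d}$.

For $S_a\wr S_b$, Lemma 1(c) gives $k_G(m)=F_{S_a}^{-1}(F_{S_b}^{-1}(m))$. This has order $\lambda_a(\lambda_b(m))$, because $\lambda_a(y)$ is increasing and $\lambda_a(y)/y$ is nonincreasing on $[1,\infty)$. Theorem 3 completes the proof. ∎

### A.4 Proof for Section 5

**Proof of Theorem 4.** Let $G_i$ be the stabilizer of $i$. The coordinate function $f_i$ is $G_i$-invariant. It is $\Lambda$-Lipschitz in the norm $\|\cdot\|_+$ belonging to $G_i$, by (1) and because $\{i\}$ is a $G_i$-orbit.

Transitivity and double counting give
$$F_{G_i}(k)=\frac1{|G|}\sum_{g\in G}\mathrm{fix}(g)\,k^{\mathrm{fix}(g)}\le F_G(2k).$$
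Hence $k_{G_i}(m)\ge k_G(m)/2$. The gap of $\widetilde{\mathcal F}^G$ is at most the average of the $n$ coordinate gaps, so Theorem 3(a) bounds its expectation by $Cr$. McDiarmid's inequality applies as before.

For the lower bounds, repeat the proofs of (b) and (c) with the networks $(f_A,\dots,f_A)$ and labels whose coordinates are all equal. These networks belong to $\widetilde{\mathcal F}^G$, because $\|\cdot\|_-\le\|\cdot\|_{\rm rms}$ for transitive $G$. ∎
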